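# Causal Discovery among Latent Factors from Many Small Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-domain LiNGAM for latent factors (MD-LiNA), causal effects, loadings and noise distributions change between domains while the causal graph is shared. Its known guarantees require every domain to be large. We ask whether many small domains can serve instead. We prove that four observations per domain identify the whole directed graph, whatever the number of factors. This needs a condition on the noise densities and one invariance in the measurement model, but no skewness, genericity or independence between changing parameters. Without the two conditions, $2q+2$ observations suffice for $q$ factors, and $2q^3$ suffice when the correspondence between factors of different domains is also unknown. Four is a statistical threshold. Orienting one edge with signal strength $\delta$ is impossible with two observations per domain, needs at least $\exp(c\delta^{-1/2})$ domains with three, and needs $\Theta(\delta^{-4})$ domains with four or any larger fixed number.

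## 1 Introduction

Causal questions in psychology and neuroscience often concern factors that are seen only through noisy measurements. Covariance methods recover the graph among such factors up to Markov equivalence [Silva et al., 2006]. Methods based on the linear non-Gaussian acyclic model (LiNGAM) [Shimizu et al., 2006] also recover its directions [Shimizu et al., 2009; Cai et al., 2019; Xie et al., 2020].

Zeng et al. [2021] introduced MD-LiNA, in which several domains share the latent graph but have their own parameters. Their consistency theorem lets both the sample size and the number of measurement variables of each domain tend to infinity. Related multi-domain results likewise start from large samples, or from the distribution of each domain [Shimizu, 2012; Ghassami et al., 2018; Sturma et al., 2023].

When a domain is a subject or a clinic, however, it is often easier to add domains than to enlarge them. Each new domain brings up to $q(q-1)/2$ new effects and $q$ new noise distributions, which a few observations cannot estimate. This is an incidental parameter problem [Neyman and Scott, 1948]. *How many observations must each domain supply for the shared directed graph to be identifiable?* To our knowledge, this has not been asked for MD-LiNA, or for LiNGAM with arbitrarily varying parameters.

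Two lines of work come closest. Guo et al. [2023] orient edges from small exchangeable groups, assuming that the parameters of different mechanisms are drawn independently. We allow any dependence between them. Vandermeulen and Scott [2019] show that a nonparametric mixture of $m$ laws is identified by groups of size $2m-1$, and that this is sharp. Groups of four determine a finite mixture of linearly independent laws. Our domain laws may form a continuum and be linearly dependent, so the mixture itself cannot be recovered. We recover the graph without it.

We make three contributions:

- We show that four observations per domain identify all edges and directions, for every number of factors (Theorem 1). Moments of bounded order cannot do this (Proposition 1).
- We give a consistent algorithm with fixed domain size and two measurement variables per factor. It allows every parameter to vary and the factors to be unaligned (Theorem 2).
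- For two factors, we find the order of the minimax number of domains at every domain size except three, where we prove an exponential lower bound (Theorem 3).

## 2 Problem Formalization

Each domain has $q\ge2$ factors, and factor $f_j$ has two pure measurement variables $x_j,y_j$. These pairs are taken as known, as in the experiments of Zeng et al. [2021]. Other measurement variables are ignored. We scale each factor so that its first loading is one, which leaves the graph unchanged:

$$
f=Bf+\varepsilon,\qquad x_j=f_j+e_j,\qquad y_j=g_jf_j+e'_j. \tag{1}
$$

Let $\psi_j,\psi'_j$ be the variances of $e_j,e'_j$. The parameter $\theta$ of a domain consists of $B,g,\psi,\psi'$ and the laws of the $\varepsilon_j$. We write $P_\theta$ for the law of $z=(x,y)$.

**Definition 1 (MD-LiNA population).** A population is a distribution $\Lambda$ of $\theta$ such that, for some constant $K$, almost surely:

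- **A1.** The $\varepsilon_j$ are independent, centered and non-Gaussian, with variances in $(0,K]$. The graph of $B$ is acyclic, and $|b_{ij}|\le K$.
- **A2.** The errors are centered Gaussians with variances at most $K$, independent of each other and of $\varepsilon$. Also, $0<|g_j|\le K$.

It has shared directed acyclic graph (DAG) $D$ in either of the following cases:

- **A3 (aligned).** The graph of $B$ is almost surely contained in $D$, and each edge of $D$ is present with positive probability.
- **A3′ (unaligned).** The graph of $B$ is almost surely isomorphic to $D$.

Case A3′ corresponds to an unknown transformation matrix $H$ of Zeng et al. [2021] that permutes and rescales the factors in each domain.

We draw $M$ domains independently from $\Lambda$ and $n$ independent observations from each. The data of one domain have law

$$
Q_n=\int P_\theta^{\otimes n}\,d\Lambda(\theta).
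$$

Expectations within a domain and across domains are written $E_\theta$ and $E_\Lambda$. A set of factors is *ancestral* if it contains all parents of its members.

## 3 Model Identification

The main theorem uses two conditions, discussed in Supplementary Materials (SM) A.

- **C1.** Almost surely, each $\varepsilon_j$ has a density that is bounded by $K$, and is continuous and positive at $0$.
- **C2.** For each $j$, either (a) the pair $(\psi_j,\psi'_j)$ or (b) the ratio $g_j$ is the same in all domains. Neither the alternative nor the common value has to be known.

**Theorem 1.** *Let $q\ge2$. Two aligned populations that satisfy C1 and C2 and have the same $Q_4$ have the same shared DAG. This is false with $Q_2$ in place of $Q_4$.*

The proof rests on two lemmas. Call a function $T(\theta)$ *$n$-estimable* if $T(\theta)=\int h\,dP_\theta^{\otimes n}$ for a fixed kernel satisfying $|h(z^1,\dots,z^n)|\le C\prod_t(1+|z^t|^2)$. Second moments are uniformly bounded, so $E_\Lambda T=\int h\,dQ_n$.

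**Lemma 1.** *The product of an $m$-estimable and an $n$-estimable function is $(m+n)$-estimable. If an $n$-estimable function vanishes almost surely in one population, it does so in every population with the same $Q_{2n}$.*

*Proof.* Evaluate the two kernels on disjoint observations. In particular, $Q_{2n}$ determines $E_\Lambda|T|^2$. ∎

This squaring argument is familiar from the theory of exchangeable sequences [Smith, 1981]. The next lemma is a form of the classical characterization of Gaussian laws by linear, homoscedastic regression [Lukacs and Laha, 1964; Kagan et al., 1973].

**Lemma 2.** *Consider linear forms in finitely many independent, centered, non-Gaussian variables $\varepsilon_a$ of finite positive variance. Let $u\neq0$ be such a form, and let the forms $r_l$ span those uncorrelated with $u$. If $E[r_l\mid u]=0$ and $E[r_l^2\mid u]$ is constant for every $l$, then $u$ is a multiple of a single $\varepsilon_a$.*

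We outline the proof of Theorem 1 here. Complete proofs are in SM B.

*Proof sketch.* Condition C2 lets us remove the measurement errors. If a factor has no parents, every regression on it is linear and homoscedastic. Both properties can be written as identities in two observations that involve neither the slope nor the residual variance. By Lemmas 1 and 2, four observations therefore recognize such a factor. To continue, we condition the factors already found to be near zero in all four observations. This removes their effects without estimating them, and uses no further observations. ∎

Triad and rank constraints are usually evaluated through moments. Such an approach cannot give a bound independent of $q$.

**Proposition 1.** *Let $n\le q-2$. For every $N$, there are two aligned populations satisfying C1 and C2, with different shared DAGs, whose laws $Q_n$ have the same moments up to order $N$.*

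## 4 Model Estimation

### 4.1 An Algorithm for General Populations

We now drop C1 and C2. Let $U$ be a nonempty set of factors, let $l\notin U$, and let $X=(x_U,x_l)$ be a row vector. Put $\Gamma=E_\theta[y_UX]$, a $|U|\times(|U|+1)$ matrix, and $\chi_t=\exp(\mathrm i\,t^Ty_U)$. Define

$$
\Delta_1(t)=\det\begin{pmatrix}\Gamma\\E_\theta[X\chi_t]\end{pmatrix},\qquad
\Delta_2(t)=\det\begin{pmatrix}\Gamma&0\\E_\theta[x_lX\chi_t]&E_\theta\chi_t\\E_\theta[x_lX]&1\end{pmatrix}.
$$

The *order score* is

$$
A_U(\theta)=\sum_{l\notin U}\int\big(|\Delta_1(t)|^2+|\Delta_2(t)|^2\big)e^{-|t|^2}\,dt .
$$

For $a\in U$, the *edge score* $F_{U,l,a}(\theta)$ is the squared determinant of $\Gamma$ with column $a$ deleted.

Each row of a determinant uses one observation. Hence $A_U$ is $(2q+2)$-estimable and $F_{U,l,a}$ is $(2q-2)$-estimable. The second measurement serves as an instrument, as in the Triad and GIN conditions [Cai et al., 2019; Xie et al., 2020]. Factors are ordered one at a time, as in DirectLiNGAM [Shimizu et al., 2011].

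**Algorithm 1.** Start with $S=\emptyset$ and the weight $W(\theta)=1$. In the aligned case, omit all updates of $W$.

*Phase I: Causal order.* Until $S$ contains all factors, go through the $i\notin S$ in turn:

1. If $E_\Lambda[WA_{S\cup\{i\}}]=0$, record $S_i=S$, add $i$ to $S$, and restart the scan.
2. Otherwise, replace $W$ by $WA_{S\cup\{i\}}$.

*Phase II: Edges.* For each $i$ and each $a\in S_i$:

3. If $E_\Lambda[WF_{S_i,i,a}]>0$, output $a\to i$ and replace $W$ by $WF_{S_i,i,a}$.

The algorithm never aligns an individual domain. Its weight discards labelings until only one labeled graph remains.

**Theorem 2.** *For every aligned population, Algorithm 1 returns $D$ and uses only $Q_{2q+2}$. For every unaligned population, it returns a graph isomorphic to $D$ and uses only $Q_{2q^3}$.*

*Suppose also that the $\varepsilon_j$ have uniformly bounded fourth moments. Replace each expectation by the average of its kernel over the $M$ domains, and treat averages of modulus at most $M^{-1/4}$ as zero. Then the output is correct with probability tending to one as $M\to\infty$.*

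### 4.2 The Number of Domains

Let $q=2$, and let $D$ have one edge. We measure the signal by the fourth-order Triad moment

$$
T_2(\theta)=E_\theta[x_1y_2^3]\,E_\theta[x_2y_2]-E_\theta[x_2y_2^3]\,E_\theta[x_1y_2],
$$

and define $T_1$ by exchanging the indices. By (1), $T_j=0$ when $f_j$ is the cause.

Fix a sufficiently large $K$. Consider the aligned populations satisfying C1, C2 and $E_\theta\varepsilon_j^8\le K$, in which the Triad moment of the effect has mean square at least $\delta^2$. Let $M_n(\delta)$ be the least number of domains with which some rule orients the edge with error probability at most $1/4$ throughout this class.

**Theorem 3.** *There is $c>0$ such that, for sufficiently small $\delta$,*

$$
M_1(\delta)=M_2(\delta)=\infty,\qquad M_3(\delta)\ge\exp(c\delta^{-1/2}),
$$

*and $M_n(\delta)=\Theta(\delta^{-4})$ for each fixed $n\ge4$.*

Thus the fourth observation makes the cost polynomial, and any fixed number of further observations changes only the constant.

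## 5 Conclusions

The shared graph of an MD-LiNA model is identifiable from domains far too small to be analyzed individually. Under C1 and C2, four observations suffice for any number of factors, and four is the least domain size at which an edge can be oriented at polynomial cost.

We have not decided whether $Q_3$ determines the graph, and we do not claim that $2q^3$ is sharp. Theorem 1 is an identification result and gives no rate for general $q$.

# Supplementary Materials

## A: Discussion of the Conditions

C1 holds for Laplace, uniform, logistic and centered exponential noise whose scale is bounded below. In C2, alternative (a) covers known common error variances and leaves all loadings free. Alternative (b) follows from invariant loadings and leaves all error variances free.

With eight observations, C1 can be weakened to a uniform bound on the densities, and every measurement may have its own intercept in each domain. Indeed, the four differences of disjoint pairs satisfy (1) with the same $B$ and $g$. Their noises are non-Gaussian by Cramér's theorem. Their densities are autocorrelations of bounded densities, so they satisfy C1, and Theorem 1 applies.

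## B: Proofs

We use two standard facts. A characteristic function that is Gaussian near zero is Gaussian. By Cramér's theorem, a sum of independent variables is Gaussian only if every summand is.

### B.1 Proof of Lemma 2

Standardize the $\varepsilon_a$, and let $\lambda_a$ be the logarithm of the characteristic function of $\varepsilon_a$ near zero. Write $u=b^T\varepsilon$ and $r_l=w^T\varepsilon$. Differentiate

$$
\log E e^{\mathrm i(sr_l+tu)}=\sum_a\lambda_a(sw_a+tb_a)
$$

once and twice at $s=0$. For small $t$, the hypotheses give

$$
\sum_aw_a\lambda_a'(tb_a)=0,\qquad \sum_aw_a^2\big(\lambda_a''(tb_a)+1\big)=0. \tag{2}
$$

The first equation is linear in $w$, so it holds for all $w\perp b$.

Suppose the support $J$ of $b$ has at least two elements. For distinct $a,c\in J$, take $w_a=b_c$, $w_c=-b_a$ and all other entries zero. Differentiating the first equation shows that $\lambda_a''(tb_a)$ is the same function $L(t)$ for all $a\in J$.

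Since $\lambda_a''(0)=-1$, the second equation becomes $(L(t)+1)\sum_{a\in J}w_a^2=0$ for each $r_l$. The $r_l$ span $b^\perp$, so one of them has a nonzero coefficient in $J$. Thus $L=-1$ near zero, and $\varepsilon_a$ is Gaussian for $a\in J$. This is a contradiction. ∎

### B.2 Proof of Theorem 1

Let $\Lambda,\tilde\Lambda$ have the same $Q_4$ and shared DAGs $D,\tilde D$.

**Step 1: The invariant measurement parameters agree.** Fix $j$ and omit it from the notation. In any domain, the characteristic function $\varphi$ of $(x_j,y_j)$ satisfies, near zero,

$$
\log\varphi(s,t)=\lambda(s+gt)-(\psi s^2+\psi't^2)/2 .
$$

Here $\lambda$ is the log characteristic function of $f_j$. We have $\lambda'(0)=0$, and $\lambda'$ is not linear near zero because $f_j$ is non-Gaussian.

Suppose $\tilde\Lambda$ has constant error variances $\tilde\psi,\tilde\psi'$. Put $\Psi=\varphi\exp((\tilde\psi s^2+\tilde\psi't^2)/2)$. Under $\tilde\Lambda$, this is a function of $s+gt$. Hence

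$$
\det[\nabla\Psi(s,t),\nabla\Psi(s',t')]=0 .
$$

The left side is 2-estimable. By Lemma 1 at rational points and continuity, the identity holds at all points $\Lambda$-almost surely.

In a domain of $\Lambda$, set $\alpha=\tilde\psi-\psi$ and $\alpha'=\tilde\psi'-\psi'$. Then

$$
\nabla\log\Psi=\lambda'(s+gt)(1,g)+(\alpha s,\alpha't).
$$

Comparing the points $(-g\tau,\tau)$ and $(s,0)$, for small $\tau\ne0$ and small $s$, gives

$$
(\alpha g^2+\alpha')\lambda'(s)=-\alpha\alpha's .
$$

Nonlinearity forces $\alpha g^2+\alpha'=\alpha\alpha'=0$, so $\alpha=\alpha'=0$.

Suppose instead that $\tilde\Lambda$ has constant ratio $\tilde g$. Put $d(s)=(\tilde g\partial_s-\partial_t)\varphi(s,0)$. Under $\tilde\Lambda$ we have $d(s)=-\tilde g\psi s\,\varphi(s,0)$, and therefore

$$
s'd(s)\varphi(s',0)=s\,d(s')\varphi(s,0).
$$

This identity also transfers to $\Lambda$. There it says that

$$
d(s)/\varphi(s,0)=(\tilde g-g)\lambda'(s)-\tilde g\psi s
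$$

is linear near zero. Hence $g=\tilde g$.

For each $j$, the two populations thus satisfy a common alternative of C2 with the same constants.

**Step 2: The laws of four latent observations agree.** Let $\mathbf f_j\in\mathbb R^4$ collect the four values of $f_j$. For $s_j,t_j\in\mathbb R^4$, the characteristic function of $Q_4$ is

$$
E\exp\sum_j\Big(\mathrm i\,\xi_j^T\mathbf f_j-\tfrac12\psi_j|s_j|^2-\tfrac12\psi_j'|t_j|^2\Big),\qquad \xi_j=s_j+g_jt_j .
$$

For factors of type (a), set $t_j=0$ and divide out the common Gaussian factor.

For the remaining factors, fix $\xi_j\ne0$ and vary $t_j$. The map $t_j\mapsto(|\xi_j-g_jt_j|^2,|t_j|^2)$ has rank two wherever $t_j$ is not parallel to $\xi_j$. Consequently

$$
E\exp\Big(\mathrm i\sum_j\xi_j^T\mathbf f_j-\sum_{j\text{ remaining}}(a_j\psi_j+a_j'\psi_j')\Big)
$$

agrees in the two populations on an open set of real $(a,a')$. It is entire in $(a,a')$, since the variances are bounded, so it also agrees at $(a,a')=0$. Continuity removes the restriction $\xi_j\ne0$.

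**Step 3: Removing an ancestral set.** Let $S$ be ancestral in both DAGs, with complement $R$. In any domain,

$$
f_R=(I-B_{RR})^{-1}B_{RS}f_S+u,\qquad u=(I-B_{RR})^{-1}\varepsilon_R,
$$

and $u$ is independent of $f_S$. Denote its law by $P^R_\theta$. If $p_a$ is the density of $\varepsilon_a$, then $f_S$ has density

$$
\rho_\theta(v)=\prod_{a\in S}p_a\big(((I-B_{SS})v)_a\big).
$$

By C1, this is bounded by $K^{|S|}$, and is continuous and positive at zero. For $S=\emptyset$, take $\rho_\theta=1$.

For bounded continuous $h$, bounded convergence gives

$$
\lim_{\tau\downarrow0}(2\tau)^{-4|S|}E\Big[h(f_R^1,\dots,f_R^4)\prod_{t=1}^4 1\{|f_S^t|_\infty\le\tau\}\Big]
=E_\Lambda\Big[\rho_\theta(0)^4\int h\,d(P_\theta^R)^{\otimes4}\Big].
$$

By Step 2, the finite measure $\int\rho_\theta(0)^4(P_\theta^R)^{\otimes4}d\Lambda$ is therefore the same for both populations. The weights are bounded and positive. The proof of Lemma 1 thus applies to functions that are 2-estimable from $u$.

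**Step 4: Recognizing the next factor.** Choose $i\in R$ whose $\tilde D$-parents lie in $S$, and let $l\in R\setminus\{i\}$. Let $(v,a)$ and $(v',a')$ be independent copies of $(u_i,u_l)$ within a domain. Define

$$
k_1=av'-a'v,\qquad k_2=(av'-a'v)(av+a'v').
$$

Write $m(v)=E_\theta[a\mid v]$ and $V(v)=\operatorname{Var}_\theta(a\mid v)$. Then

$$
E_\theta[k_1\mid v,v']=m(v)v'-m(v')v. \tag{3}
$$

Also $k_2=vv'(a^2-a'^2)+aa'(v'^2-v^2)$. Whenever $m(v)=\gamma v$, the terms in $\gamma^2$ cancel, leaving

$$
E_\theta[k_2\mid v,v']=vv'\big(V(v)-V(v')\big). \tag{4}
$$

Under $\tilde\Lambda$ we have $u_i=\varepsilon_i$, so $u_l$ is a multiple of $u_i$ plus independent centered noise. Both (3) and (4) vanish. Hence

$$
E_\theta[k_r1_I(v)1_J(v')]=0\qquad(r=1,2)
$$

for all bounded intervals $I,J$ with rational endpoints. These countably many functions are 2-estimable from $u$. By Step 3 they vanish $\Lambda$-almost surely, and so do the conditional expectations of $k_1$ and $k_2$.

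In a domain of $\Lambda$, the variable $v$ has a density, so $v\neq0$ almost surely. Since $v,v'$ are independent, (3) makes $m(v)/v$ a constant $\gamma_l$. Then (4) makes $V$ constant.

Apply Lemma 2 to $u_i$ and the residuals $u_l-\gamma_lu_i$. It shows that $u_i$ involves only one noise variable. The coefficient of $\varepsilon_i$ in $u_i$ is one, so $u_i=\varepsilon_i$. Finally, $u_i=\sum_{l\in R}b_{il}u_l+\varepsilon_i$, and the $u_l$ are linearly independent. Thus $b_{il}=0$ for $l\in R$, and the $D$-parents of $i$ also lie in $S$.

**Step 5: Recovering its parents.** In either population, $f_i=\sum_{c\in S}b_{ic}f_c+\varepsilon_i$, with $\varepsilon_i$ independent of $f_S$. For $a\in S$,

$$
\tau^{-|S|-2}E_\theta\big[f_if_a1\{|f_S|_\infty\le\tau\}\big]
=\sum_{c\in S}b_{ic}\int_{[-1,1]^S}v_cv_a\rho_\theta(\tau v)\,dv
\longrightarrow\frac{2^{|S|}}3\rho_\theta(0)b_{ia}.
$$

The convergence is bounded, and the square of the left side is 2-estimable from $f$. Hence the mean of $\rho_\theta(0)^2b_{ia}^2$ is the same in both populations. It is positive exactly when $a\to i$ is in the shared DAG.

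So $i$ has the same parents in $D$ and $\tilde D$, and $S\cup\{i\}$ is ancestral in both. Induction from $S=\emptyset$ gives $D=\tilde D$.

For the claim about $Q_2$, take the two populations constructed for $n=2$ in B.5, and add $q-2$ isolated factors with a fixed law. ∎

### B.3 Proof of Proposition 1

We may assume $N\ge2$. Set $g_j=\psi_j=\psi_j'=1$, so that it suffices to match the moments of the factors. Perturb the standard Gaussian density by a small, nonzero, compactly supported continuous function orthogonal to polynomials of degree at most $N$. Use scaled copies of this law as noises.

Up to order $N$, the moments of $n$ latent observations in a domain are then those of a Gaussian with the same covariance $\Phi$. As functions of $\Phi$, they span

$$
\mathcal V=\operatorname{span}\{(\operatorname{tr}\Phi YY^T)^d:\ Y\in\mathbb R^{q\times n},\ 0\le 2d\le N\}.
$$

Let $\tilde D$ be the complete DAG in the order $1,\dots,q$, and let $D$ omit the edge $q-1\to q$. Let $\mathcal O$ consist of the matrices

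$$
\Phi=(I-B)^{-1}\Omega(I-B)^{-T},
$$

where $B$ has graph $D$, $\Omega$ is diagonal, and all free entries lie in $(1,2)$.

We claim that no nonzero $p\in\mathcal V$ vanishes on $\mathcal O$. Such a $p$ would vanish for all real values of the free entries, because $\Phi$ is polynomial in them. Allow only the first $n$ columns of $B$ and the first $n$ diagonal entries of $\Omega$ to be nonzero. This respects $D$, since $n\le q-2$. By Cholesky factorization, the resulting matrices include a dense subset of the matrices $YY^T$.

Thus $p$, and each of its homogeneous parts $p_d$, vanishes on all $YY^T$. By the definition of $\mathcal V$, we can write $p_d(\Phi)=\langle Z,\Phi^{\otimes d}\rangle$ with $Z=\sum_kc_k(Y_kY_k^T)^{\otimes d}$. Then

$$
\|Z\|^2=\sum_kc_k\,p_d(Y_kY_k^T)=0,
$$

which proves the claim.

Take a basis $1,p^{(1)},\dots,p^{(m)}$ of $\mathcal V$. By the claim, there are $m+1$ points of $\mathcal O$ whose images under $(p^{(1)},\dots,p^{(m)})$ form a nondegenerate simplex. Let $\Lambda$ be uniform on these domains. Now give the missing edge a small nonzero coefficient in each of them. The old barycenter remains inside the perturbed simplex. Its barycentric coordinates define a population with DAG $\tilde D$ and the same moments. ∎

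### B.4 Proof of Theorem 2

**The scores in one domain.** Let $w$ be the coefficient vector of the least-squares regression of $f_l$ on $f_U$, and put $r=f_l-w^Tf_U$. We have

$$
\Gamma=\operatorname{diag}(g_U)\operatorname{Cov}\big(f_U,(f_U,f_l)\big).
$$

Its first $|U|$ columns have determinant $c\ne0$, and its last column is their combination with coefficients $w$. Subtract this combination in each determinant. Since $e$ is centered and independent of $(f,y)$, we obtain

$$
\Delta_1(t)=c\,E_\theta[r\chi_t],\qquad
\Delta_2(t)=c\big(E_\theta[f_lr\chi_t]-E_\theta[f_lr]E_\theta\chi_t\big).
$$

The error variance $\psi_l$ cancels in the second expression. Cramer's rule gives $F_{U,l,a}=c^2w_a^2$.

Integrating $e'_U$ out of $\chi_t$ contributes a nonzero factor, and every $g_a$ is nonzero. By uniqueness of Fourier transforms, $\Delta_1\equiv0$ exactly when $E_\theta[r\mid f_U]=0$. In that case $E_\theta[f_lr\mid f_U]=E_\theta[r^2\mid f_U]$, and $\Delta_2\equiv0$ exactly when this is constant.

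Let $S$ be ancestral in the domain, and let $U=S\cup\{i\}$. We claim that

$$
A_U=0\iff U\text{ is ancestral}. \tag{5}
$$

If $U$ is ancestral, each residual $r$ is independent of $f_U$, so $A_U=0$.

Conversely, suppose $A_U=0$. Define $R$ and $u$ as in Step 3 of B.2. Then $u_i$ is the residual of $f_i$ on $f_S$, so it is a function of $f_U$. The residuals $r$, for $l\notin U$, span the forms in $\varepsilon_R$ uncorrelated with $u_i$. Lemma 2 gives $u_i=\varepsilon_i$, so all parents of $i$ lie in $S$. This proves (5).

When $S$ and $S\cup\{i\}$ are ancestral, the regression coefficients of $f_i$ on $f_S$ are the $b_{ia}$. Therefore

$$
F_{S,i,a}>0\iff b_{ia}\ne0. \tag{6}
$$

**Aligned populations.** If $S$ is ancestral in $D$, then (5) shows that Phase I accepts $i$ exactly when its $D$-parents lie in $S$. Such an $i$ always exists. By (6), Phase II returns the edges of $D$.

**Unaligned populations.** Call a domain *surviving* if $W(\theta)>0$. Every update keeps the probability of surviving positive. By (5), $S$ remains ancestral in almost every surviving domain.

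Rejecting $i$ removes the domains in which $S\cup\{i\}$ is ancestral. Every surviving domain has at least one such $i$, so a scan succeeds after at most $q-|S|-1$ rejections. Phase I therefore makes at most $\binom q2$ updates, and its order is causal in almost every surviving domain.

By (6), after Phase II almost every surviving domain has exactly the edges that were output. These domains have positive probability, so the output is isomorphic to $D$.

By Lemma 1, the number of observations needed for any expectation is at most

$$
\binom q2(2q+2)+\binom q2(2q-2)+(2q+2)\le2q^3 .
$$

**Consistency.** With bounded fourth moments, each kernel has finite variance. The population run involves finitely many expectations, and their sample averages have error $O_P(M^{-1/2})$. With probability tending to one, the sample run therefore makes the same decisions. ∎

### B.5 Proof of Theorem 3

**Upper bound.** The functions $T_1^2,T_2^2$ are means of polynomial kernels in four observations. The eighth-moment bound makes the variances of these kernels uniformly bounded. One mean is zero and the other is at least $\delta^2$. Declare the factor with the larger sample average to be the effect. By Chebyshev's inequality, the error probability is at most $C/(M\delta^4)$.

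For the lower bounds, set $g_j=\psi_j=\psi_j'=1$. We construct a population with $f_1\to f_2$ whose $n$ latent observations imitate a law symmetric in the two factors. Its mirror image imitates the same law, and adding measurement errors cannot increase their distance. We write $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

**Step 1: A symmetric Gaussian mixture.** Let $\nu$ be a distribution on covariance matrices with a continuous density supported near $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Choose it invariant under exchanging the factors, and put

$$
G_n=\int N(0,\Phi)^{\otimes n}\,d\nu(\Phi).
$$

Parametrize $\Phi$ by $(\beta,v_1,v_2)$, where $f_1=\varepsilon_1$, $f_2=\beta f_1+\varepsilon_2$ and $v_j=\operatorname{Var}\varepsilon_j$. We may assume that the support lies in $[1/4,1]\times[1,3]^2$.

Subtract from the density a positive multiple of the indicator of a fixed closed box, keeping it nonnegative. The remainder is lower semicontinuous, so it is the increasing limit of its infima over dyadic cubes. It is therefore a countable nonnegative combination of indicators of boxes.

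The uniform law on an interval of length $L$ is a mixture of uniform laws on pairs $\{v,v+h\}$, with $h=L/(2k)$, for any integer $k\ge1$. Hence, for every small $\eta$, the law $\nu$ is a mixture of *cells* with these properties:

- In a cell, $\beta$ is fixed, and $v_1,v_2$ are independent and uniform on pairs with gaps $0<h_1,h_2\le\eta$.
- The cells with $h_1\ge\eta/2$ and $h_2\le\eta^2$ have total probability at least some $c_0>0$ independent of $\eta$.

**Step 2: Replacing a pair of Gaussians.** Let $N_v$ be the centered Gaussian density of variance $v$, and put

$$
p=\frac{N_v+N_{v+h}}2,\qquad \omega=\frac{N_v-N_{v+h}}{N_v+N_{v+h}}=\tanh\Big(\frac12\log\frac{N_v}{N_{v+h}}\Big).
$$

Then $\omega\le Ch$ and $|\omega(s)|\le\min\{1,Ch(1+s^2)\}$. Choosing one of the two Gaussians at random means using the density $p(1+\zeta\omega)$ with a fair sign $\zeta$.

We replace the sign by a variable with matching moments. Mixtures along a segment of laws also underlie the lower bounds of Vandermeulen and Scott [2019]. Here $\zeta$ must go beyond the Gaussian endpoints.

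- For $n\le2$, let $\zeta=-2$ or $1/2$ with probabilities $1/5$ and $4/5$. This matches two moments of a fair sign. Both densities are positive for small $h$.
- For $n\ge3$, let $\zeta=-2,0,2$ with probabilities $1/8,3/4,1/8$. This matches three moments. For $\zeta=2$, the function $p(1+2\omega)$ is negative only where $s^2\ge c/h$. Replace it by its normalized positive part. This changes it by $O(e^{-c'/h})$, both in $L^1$ and in its first eight moments.

The resulting densities are symmetric, satisfy C1, and have uniformly bounded eighth moments. Their fourth cumulants are

$$
\kappa=\tfrac34(1-\zeta^2)h^2+O(e^{-c'/h}), \tag{7}
$$

so all of them are non-Gaussian for small $h$.

Before truncation, $n$ observations have density

$$
p^{\otimes n}\sum_{I\subseteq\{1,\dots,n\}}E[\zeta^{|I|}]\prod_{t\in I}\omega(s_t). \tag{8}
$$

Let $\pi$ be the density (8) for a fair sign, and let $\pi'$ be the density that we actually obtain. Then $\pi'=\pi$ for $n\le2$, and $\|\pi'-\pi\|_1\le Ce^{-c'/h}$ for $n=3$.

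For $n\ge4$, write (8) as $\pi+d$. Only sets with $|I|\ge4$ contribute to $d$. Since $N_v\le CN_{v+h}$, we have $\pi\ge\frac12N_{v+h}^{\otimes n}\ge c_np^{\otimes n}$. The bound on $\omega$ now gives $\int d^2/\pi\le C_nh^8$. Comparing both densities with $(\pi+d)_+$ yields

$$
\mathsf H^2(\pi',\pi)\le2\|\pi'-\pi-d\|_1+2\int d^2/\pi\le C_n'h^8 .
$$

**Step 3: Distance and signal.** In every cell, make this replacement independently for $\varepsilon_1$ and $\varepsilon_2$. Total variation and $\mathsf H^2$ are subadditive over products and convex under mixing. So the law of $n$ latent observations from the new population:

- equals $G_n$ for $n\le2$;
- is within $Ce^{-c'/\eta}$ of $G_3$ in total variation for $n=3$;
- is within $C_n\eta^8$ of $G_n$ in $\mathsf H^2$ for $n\ge4$.

Up to constants, the same bounds hold between this population and its mirror image.

Let $\sigma_j^2$ and $\kappa_j$ be the variance and fourth cumulant of $\varepsilon_j$. Expanding $T_2$ in cumulants gives

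$$
T_2=\beta^3\kappa_1\sigma_2^2-\beta\kappa_2\sigma_1^2 .
$$

By (7), with probability at least $c_0$ we have $|\kappa_1|\ge c\eta^2$ and $|\kappa_2|\le C\eta^4$. Thus $E_\Lambda T_2^2\ge c\eta^4$ for a smaller constant $c$. If $\eta$ is a sufficiently large constant multiple of $\sqrt\delta$, both populations lie in the class.

A rule with both error probabilities at most $1/4$ requires the laws of $M$ domains to have total variation distance at least $1/2$. This distance is zero for $n\le2$, at most $CMe^{-c'/\eta}$ for $n=3$, and at most $(C_nM\eta^8)^{1/2}$ for $n\ge4$. The three lower bounds follow. ∎
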